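# A Gibbs Phase Rule Without Mixing for Strongly Bonded Two-Tiered Image Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-tiered Markov random field, texture labels govern pixel intensities, and a bias term is meant to put the textures on an equal footing. We determine which textures survive in the large-picture limit on $\mathbb Z^d$, $d\ge2$, as a function of the bias. The texture potentials are translation invariant and summable with a finite first moment. The label bonding is at least $C(d)(1+K+\log q)$, where $K$ measures the potentials and $q$ the repertoire. No mixing, uniqueness, symmetry or reflection positivity is assumed, and the repertoire may be a compact, continuously parametrized family. The phase diagram obeys the Gibbs phase rule. In particular, exactly one bias, up to an additive constant, makes all the textures coexist. Neither the first moment nor the linear dependence on $K$ can be weakened.

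**1. Introduction.** A picture of a natural scene consists largely of textured regions, and image analysis often begins by finding these regions and naming them. A standard probabilistic device for this is a model with two tiers [6, 9]. The upper tier assigns a texture label to each site and bonds neighboring labels together. The lower tier consists of the pixel intensities, which interact according to the local label.

Geman and Graffigne [9] added a bias $w(l)$ to the energy at each site with label $l$, so that no texture should be favored a priori. They tuned it by inspecting histograms. In the same paper they argued that the proper asymptotic setting for a single image is the limit of large pictures, and they proved that pseudolikelihood is consistent in that limit even for critical textures. They also named a serious weakness of the model: its repertoire is finite, with each texture seen at one orientation and one scale. Together these points raise a question. For textures of that generality, is there any bias under which all of them survive in large pictures? Is there one for a continuum of textures?

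The natural guess is to let $w(l)$ cancel the free energy of texture $l$. But a region of one texture contains small islands of the others, the islands shift its free energy, and any remaining imbalance is multiplied by the volume of the picture. Balancing such effects is the subject of Pirogov–Sinai theory. That theory works with phases that have a convergent expansion or good mixing. An arbitrary texture has neither, and it can transmit influence between islands over long distances.

We show that mixing is not needed. For summable potentials with a finite first moment, in dimension at least two and under sufficiently strong bonding, we obtain the whole phase diagram of the labels, and both questions have the answer yes. The main step is to define the free energy of each label by a constrained variational problem. An entropy inequality then determines the value of that problem on regions of every shape, up to an error proportional to the boundary.

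In §2 we describe the models and the earlier work. The phase rule is stated and proved in §3. In §4 we return to finite repertoires, show that bias correction is consistent in the large-picture limit, and show that the assumption on the potentials is sharp.

**2. Two-tiered models.** Throughout, $d\ge2$. Sites $s,t\in\mathbb Z^d$ are *adjacent* if $\|s-t\|_\infty=1$. Connectedness of a set of sites refers to adjacency, and distances and diameters refer to $\|\cdot\|_\infty$. For finite $\Lambda$, let $\partial\Lambda$ be the set of sites of $\Lambda$ adjacent to its complement, and let $\Lambda^\circ=\Lambda\setminus\partial\Lambda$. A *bond* is a pair of nearest neighbors, and $Q_n$ is a cube with $n^d$ sites.

*Pixels and labels.* The pixel values $x_s$ lie in a standard Borel probability space $(\Omega,\lambda)$. The labels $\sigma_s$ lie in a compact metric space $L$, the repertoire. It carries a Borel measure $m$ with full support and total mass $q\in[1,\infty)$.

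For each finite connected set $A$ we are given a measurable function $V_A(x_A,\sigma_A)$, continuous in $\sigma_A$ uniformly in $x_A$. The family is translation invariant, and

$$\sum_{A\ni0}\|V_A\|_\infty\le K.\tag{2.1}$$

The restriction to connected sets amounts to a moment condition. Any finite $A$ lies in a connected set of at most $|A|(1+\operatorname{diam}A)$ sites. So a potential $\Phi$ on arbitrary finite sets can be put in this form with

$$K=\sum_{A\ni0}(1+\operatorname{diam}A)\,\|\Phi_A\|_\infty.\tag{2.2}$$

*Texture $l$* is the pixel potential $V_A(x,l)$ obtained by setting all labels equal to $l$. Its pressure is

$$P(l)=\lim_n n^{-d}\log\int\exp\Big\{-\sum_{A\subset Q_n}V_A(x,l)\Big\}\prod_s\lambda(dx_s),\qquad |P(l)|\le K.$$

Adding a constant to the bias changes nothing. We therefore take biases from $\mathcal W=\{w\in C(L):\min w=0\}$, with the supremum norm.

For a *finite repertoire*, $L=\{1,\dots,M\}$ and $m$ is counting measure, so $q=M$. The picture on $Q_n$ then has density proportional to

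$$\exp\Big\{\beta\sum_{\text{bonds }\{s,t\}}1_{\sigma_s=\sigma_t}-\sum_{A\subset Q_n}V_A(x,\sigma)-\sum_sw(\sigma_s)\Big\}.\tag{2.3}$$

The model of [9] has this form, with the block-based contribution at $s$ attached to a square centered at $s$.

*Patches.* To allow a continuum of labels we use the Edwards–Sokal representation [7]; compare also [12]. Let $b$ be a set of *broken* bonds. The components of the graph of unbroken bonds are the *patches*, and each patch carries one label. With $\gamma=\log(e^\beta-1)$, the *free picture* on $Q_n$ is the finite measure

$$\mu_n=e^{-\gamma|b|-U_{Q_n}}\prod_{\text{patches}}m(d\sigma)\prod_s\lambda(dx_s)$$

on triples $(b,\sigma,x)$, where

$$U_\Lambda=\sum_{A\subset\Lambda}V_A+\sum_{s\in\Lambda}w(\sigma_s)+\sum_{s\in\Lambda^\circ}\eta_s .$$

The term $\eta_s\ge0$ is an optional extra penalty on region boundaries. It is a translation-invariant continuous function of the bonds and labels in the cube of side 3 centered at $s$, and it vanishes when no bond of that cube is broken. Its size is not restricted. For a finite repertoire with $\eta=0$, summing over $b$ gives (2.3).

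The picture *framed by $l$* is defined in the same way, except that all bonds within the two outermost layers of $Q_n$ are unbroken and the patch containing them has the fixed label $l$.

*Large pictures.* We allow general boundary conditions.

DEFINITION. Fix $w$. For each $n$, take a free or framed picture on $Q_n$, multiply it by $e^{-B_n}$, where $B_n$ is measurable and $\sup|B_n|=O(n^{d-1})$, and normalize to get a distribution $\Pi_n$. Move the origin to a uniformly chosen site of $Q_n$. Any weak limit point of the resulting laws of $(b,\sigma)$ is a *large-picture limit* at $w$.

Such limits exist by compactness. They are stationary, and their labels are constant on patches.

*Earlier work.* The phase rule at low temperature is due to Pirogov and Sinai [18]. Zahradník [21] proved that their list of phases is complete; see also Borgs and Imbrie [4]. The closest predecessor of our result is that of Bricmont, Kuroda and Lebowitz [5], who replace ground states by restricted ensembles under a diluteness hypothesis. Lebowitz, Mazel and Presutti [15] control their restricted ensembles by a Dobrushin uniqueness argument. Chessboard estimates [3, 13, 14] give coexistence without mixing, but they require reflection positivity, which a general texture lacks.

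For power-law pair interactions without symmetry, Park [17] requires a decay exponent greater than $3d+1$; see the discussion in [1]. Slower decay has been treated for Ising models with spin-flip symmetry [1, 11, 20], where there is no bias to be tuned.

**3. Coexistence of textures.** The assumptions are those of §2.

THEOREM 1 (PHASE RULE). *There are $C,c>0$, depending only on $d$, with the following property. Suppose that*

$$\beta\ge C(1+K+\log q).\tag{3.1}$$

*Then there is a bijection $a:\mathcal W\to\mathcal W$, with $a$ and $a^{-1}$ both 3-Lipschitz, such that the sets $S(w)=\{l:a_l(w)=0\}$ satisfy the following.*

(a) *In every large-picture limit at $w$ there is almost surely exactly one infinite patch, and its label lies in $S(w)$. For $r\ge0$, the probability that the origin lies in a component of the complement of this patch with diameter at least $r$ is at most $e^{-c\beta(r+1)}$.*

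(b) *If $l\in S(w)$, then in every limit of the pictures framed by $l$ (with $B_n=0$), the infinite patch has label $l$.*

(c) *Every nonempty closed subset of $L$ equals $S(w)$ for some $w$. Exactly one $w^*\in\mathcal W$ has $S(w^*)=L$, and*

$$|w^*(l)-w^*(k)-P(l)+P(k)|\le e^{-c\beta}\qquad\text{for all }k,l.$$

REMARKS. (1) For $M$ labels, $\mathcal W$ is the boundary of the positive orthant in $\mathbb R^M$. Thus the biases at which exactly $j$ given labels coexist form a Lipschitz manifold of dimension $M-j$. This is the Gibbs phase rule.

(2) We do not assert that each label has only one Gibbs state. A texture may have many phases of its own.

(3) With no pixel tier, the theorem covers many-body perturbations of the Potts model, of either sign, for which (2.2) satisfies (3.1). For pair interactions this allows every decay exponent greater than $d+1$.

(4) The induction on the volume in Lemma 4, and the idea of paying for large contours with a loss on their exterior, come from Zahradník [21]. Lemma 2, and the stopping rule in Lemma 4, take the place of the cluster expansion.

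PROOF OF THEOREM 1. Put

$$J=1+K+\log q,\quad W=2K+2,\quad \tau=\frac{\gamma}{5\cdot3^d},\quad\varepsilon=e^{-\tau},\quad\alpha_j=e^{-3\tau j/2}.$$

For $\beta\ge1$ we have $\beta/2\le\gamma\le\beta$. By the choice of $C$ we may therefore assume that $\tau/J$ exceeds any given function of $d$, and we use this freely. Take $c=3^{-d}/20$, so that $e^{-\tau/2}\le e^{-c\beta}$. Let $c_0=c_0(d)$ be such that at most $c_0^j$ connected sets of size $j$ contain the origin.

*Contours.* Given a set $b$ of broken bonds of $\mathbb Z^d$, call a site *bad* if the cube of side 3 centered there contains a broken bond, and *good* otherwise. A *contour* is a component of the set of bad sites.

For a finite connected set $T$, the *holes* are the finite components of $T^c$. The *hull* $\bar T$ is the union of $T$ and its holes. The *ring* is the set of sites outside $\bar T$ that are adjacent to it. We have $|\bar T|\le|T|^d$ and $\partial\bar T\subset T$. A finite contour is *external* if it lies in no other hull. We need three facts.

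(G1) A good site is in the same patch as every site adjacent to it. Each broken bond has both ends in one contour. The set $b_T$ of broken bonds in the contour $T$ makes exactly the sites of $T$ bad, so $|b_T|\ge3^{-d}|T|$.

(G2) For two finite contours, either the hulls are disjoint and nonadjacent, or one hull lies in $I^\circ$ for a hole $I$ of the other contour. The ring of a finite contour consists of good sites and is connected.

(G3) Let $T$ be a finite contour, let $b''$ be the part of $b$ in $\bar T$, and let $b'=b\setminus b''$. Then $\bar T$ lies in one patch of $b'$ and contains the finite patches of $b''$. The patches of $b$ arise from those of $b'$ by splitting off these finite patches.

In (G1) and (G2) only the connectedness of the ring needs comment, and we recall Timár's argument [19]. Suppose the ring splits into two nonadjacent parts. Consider the adjacent pairs with one site in the first part and one in $\bar T$. Every triangle of mutually adjacent sites contains an even number of them. So does every cycle, since these triangles generate the cycles modulo 2. But $\bar T$ and its complement are both connected, as $d\ge2$. Hence some cycle leaves $\bar T$ just once, through the first part, and returns through the second. This is a contradiction.

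For (G3), the sites of $\bar T$ are good for $b'$, and those of its complement are good for $b''$. Every path between the two sets passes through the ring. By (G1) and (G2) the ring sites are joined to each other by bonds unbroken in $b$, and these bonds can replace any excursion of a path to either side.

*Framed regions.* For any finite $\Lambda$, let $\mathcal B(\Lambda)$ be the collection of finite $b$ all of whose hulls lie in $\Lambda^\circ$. Let $\mu^l_\Lambda$ be the measure

$$e^{-\gamma|b|-U_\Lambda}\prod_{\text{finite patches}}m(d\sigma)\prod_{s\in\Lambda}\lambda(dx_s),\qquad b\in\mathcal B(\Lambda),$$

in which the infinite patch has label $l$. Let $Z^l(\Lambda)$ be its mass. For $\Lambda=Q_n$ this is the picture framed by $l$. By (G3), the set $O$ of sites of $\Lambda$ outside all hulls has label $l$. We measure the islands by

$$G(b)=\sum_{T\text{ external}}|\bar T|^2 .$$

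*Restricted free energy.* Attach to each site a pixel value, a mark in $L$, and $d$ bits recording which of the bonds in the positive directions are broken. Under the *reference law* all of these are independent, with pixel law $\lambda$, mark law $m/q$ and fair bits. Write $D(\pi)$ for the relative entropy of a law $\pi$ with respect to the reference law.

When the bits in $\Lambda$ describe some $b\in\mathcal B(\Lambda)$, label each finite patch by the mark of its lexicographically first site, and label the infinite patch by $l$. Define

$$H^l_\Lambda=\sum_{s\in\Lambda}h_s+\sum_{A\subset\Lambda}V_A,$$

$$h_s=\gamma\,\#\{\text{broken bits at }s\}+\eta_s+w_s-(\log q)\,1\{s\text{ is first in a finite patch}\}-d\log2 .$$

Here $w_s=w(\sigma_s)$ on finite patches, and $w_s=\bar w(l):=\min(w(l),W)$ on the infinite patch. Without this truncation, $e^{-H^l_\Lambda}$ times the reference law, restricted to $\mathcal B(\Lambda)$, would project to $\mu^l_\Lambda$. Put

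$$\rho_l(\Lambda)=\sup\big\{-E_\pi H^l_\Lambda-D(\pi):\ \pi(b\in\mathcal B(\Lambda))=1,\ E_\pi G\le\varepsilon|\Lambda|\big\}.$$

The Gibbs variational formula gives

$$\log\mu^l_\Lambda(G\le\varepsilon|\Lambda|)\le\rho_l(\Lambda),\qquad\text{and}\qquad\rho_l(\Lambda)\le\log Z^l(\Lambda)\ \text{ if }w(l)\le W.\tag{3.2}$$

The theorem rests on five lemmas, each valid for every label and every finite region. For a family $\Gamma$ of connected sets with disjoint hulls in $\Lambda$, write $\|\Gamma\|=\sum_{T\in\Gamma}|T|$ and $E(\Gamma)=\Lambda\setminus\bigcup_{T\in\Gamma}\bar T$. Put $\zeta=2^dq\,e^{K-5\tau}$.

LEMMA 1. (a) *For disjoint $\Lambda$ and $\Lambda'$,*

$$Z^l(\Lambda\cup\Lambda')\ge e^{-K|\partial\Lambda|}Z^l(\Lambda)Z^l(\Lambda'),\qquad\rho_l(\Lambda\cup\Lambda')\ge\rho_l(\Lambda)+\rho_l(\Lambda')-K|\partial\Lambda|.$$

(b) *Let $E=E(\Gamma)$, and let $I$ run over the holes of the members of $\Gamma$. If $f_E,f_I\ge0$ are functions of the configurations in $E$ and in $I$, then*

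$$\int1\{\text{each }T\in\Gamma\text{ is an external contour}\}\,f_E\prod_If_I\,d\mu^l_\Lambda\le\zeta^{\|\Gamma\|}\int f_E\,d\mu^l_E\ \prod_I\sup_k\int f_I\,d\mu^k_I .$$

LEMMA 2. *There are numbers $g_l=g_l(w)$, and a constant $C_0$ equal to $J$ times a function of $d$, such that*

$$\big|\rho_l(\Lambda)-g_l|\Lambda|\big|\le C_0|\partial\Lambda| .$$

LEMMA 3. *The function $\varphi_l(w)=g_l+\bar w(l)$ is continuous in $l$, and*

$$0\le\varphi_l(w)-P(l)\le e^{-\tau/2},\qquad\|\varphi(w)-\varphi(w')\|\le2\varepsilon\|w-w'\| .$$

Now define

$$p=\max_lg_l,\qquad a_l(w)=p-g_l+w(l)-\bar w(l),\qquad\hat a_l=\min(a_l(w),1).$$

By Lemma 3, $-K\le p\le K+1$. If $w(l)\ge W$, then $g_l\le-K-1\le p-1$. It follows that $a(w)\in\mathcal W$ and

$$g_l+\hat a_l\le p,\qquad\text{and}\qquad w(l)<W\ \text{ whenever }g_l>p-1.\tag{3.3}$$

At most $3^d|T|$ sites are adjacent to a finite connected set $T$. They include its ring and the boundary of each of its holes $I$. Since $p\ge-K$ and $\tau/J$ is large,

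$$\zeta^{|T|}\,e^{C_0|\text{ring of }T|}\prod_I2e^{p|I|+C_0|\partial I|}\le e^{p|\bar T|-4\tau|T|}.\tag{3.4}$$

LEMMA 4. $\displaystyle Z^l(\Lambda)\le\int e^{\hat a_l|O|}\,d\mu^l_\Lambda\le2e^{p|\Lambda|+C_0|\partial\Lambda|}.$

For an integer $r\ge1$, call a contour *large* if its diameter is at least $r$, and *small* otherwise. A site is *$r$-exposed* if it is good and lies in the hull of no small contour. Let

$$\Psi_r=\#\{\text{sites in large contours}\}+\sum_{s\in\Lambda\ r\text{-exposed}}\hat a_{\sigma_s}.$$

LEMMA 5. $\displaystyle\int e^{\Psi_r}\,d\mu^l_\Lambda\le2e^{(p+\alpha_r)|\Lambda|+C_0|\partial\Lambda|}.$

We first deduce the theorem from the lemmas.

*The map $a$, and part* (c). The operation $\mathcal N(f)=f-\min f$ is 2-Lipschitz, and $a(w)=\mathcal N(w-\varphi(w))$. Given $a'\in\mathcal W$, the equation $a(w)=a'$ is equivalent to

$$w=\mathcal N(a'+\varphi(w)).$$

By Lemma 3 the right side is a contraction of the complete space $\mathcal W$, with constant $4\varepsilon$. So $a$ is a bijection. Its Lipschitz constant is at most $2+4\varepsilon\le3$, and that of its inverse is at most $2/(1-4\varepsilon)\le3$.

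Taking $a'$ to be the distance to a given nonempty closed set realizes that set as $S(w)$. Taking $a'=0$ gives $w^*$. Since $w^*-\varphi(w^*)$ is constant, Lemma 3 gives the estimate in (c).

*Part* (a). The mass of $\mu_n$ is at least $\int Z^l(Q_n)\,m(dl)$. For $0<\delta<1$, the open set $\{l:g_l>p-\delta\}$ has positive measure. By (3.2), (3.3) and Lemma 2, the mass of $\mu_n$ is therefore at least $\exp\{pn^d-o(n^d)\}$.

Surround a free picture by two layers of sites with label $l$, and break the bonds that join it to them. The result is a framed configuration on $Q_{n+4}$, and the weight changes by a factor $\exp O(n^{d-1})$. Thus the same lower bound holds for the masses of framed pictures, uniformly in $l$. The same construction lets us apply Lemma 5 to free pictures, with $\Psi_r$ computed after the frame is added. For every sequence $\Pi_n$ in the Definition we obtain

$$E_{\Pi_n}\Psi_r\le\log E_{\Pi_n}e^{\Psi_r}\le\alpha_rn^d+o(n^d).\tag{3.5}$$

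Whether a site lies in a large contour, or is $r$-exposed, depends only on the bonds within distance $r+1$. Also, $\hat a$ is continuous. So every large-picture limit $\nu$ satisfies

$$\nu(0\text{ lies in a contour of diameter}\ge r)+E_\nu[\hat a_{\sigma_0};\ 0\text{ is }r\text{-exposed}]\le\alpha_r.\tag{3.6}$$

In particular all contours are finite. A contour of diameter $j$ whose hull contains the origin has a site within distance $j$ of the origin. Hence

$$\nu(0\text{ lies in a hull of diameter}\ge r)\le\sum_{j\ge r}(2j+1)^d\alpha_j\le e^{-\tau r}.\tag{3.7}$$

Almost surely, then, every hull lies in a maximal one, and the maximal hulls are finite and pairwise nonadjacent. The set of sites outside them is infinite. It is connected, because paths can be diverted along rings. It consists of good sites, so it lies in one patch. Every other patch lies within a hull and is finite.

Sites outside all hulls are $r$-exposed for every $r$. Letting $r\to\infty$ in (3.6) shows that their label lies in $S(w)$. The tail bound in (a) follows from (3.7), since every hull has diameter at least 1.

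*Part* (b). Let $l\in S(w)$, so that $g_l=p$ and $w(l)<W$. Apply Lemma 1(b) with $\Gamma=\{T\}$, then Lemma 4 and (3.4). This gives

$$\mu^l_\Lambda(T\text{ is an external contour})\le Z^l(\Lambda\setminus\bar T)\,e^{p|\bar T|-4\tau|T|}.$$

By Lemma 1(a), (3.2) and Lemma 2,

$$Z^l(\Lambda)\ge Z^l(\Lambda\setminus\bar T)\,e^{p|\bar T|-(K+C_0)|T|}.$$

So $T$ is an external contour with probability at most $e^{-3\tau|T|}$. At most $(2j+1)^dc_0^j$ connected sets of size $j$ have a given site $s$ in their hull. Summing over $j\ge r$, we get

$$\mu^l_\Lambda(s\text{ lies in a hull of diameter}\ge r)\le e^{-\tau r}Z^l(\Lambda).\tag{3.8}$$

An $r$-exposed site with a label other than $l$ must lie in such a hull. The event $\{0\text{ is }r\text{-exposed},\ \sigma_0\ne l\}$ is open, so its probability in any limit is at most $e^{-\tau r}$. Letting $r\to\infty$ proves (b).

It remains to prove the lemmas.

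PROOF OF LEMMA 1. (a) Place configurations from $\mathcal B(\Lambda)$ and $\mathcal B(\Lambda')$ side by side. Hulls from different regions are disjoint and nonadjacent, so by (G3) the contours, finite patches and labels are unchanged. Thus $G$ and the site terms add. Each new term $V_A$ has $A$ meeting $\partial\Lambda$, because $A$ is connected, and these terms total at most $K|\partial\Lambda|$ in absolute value. This proves the first inequality. Taking products of admissible laws proves the second.

(b) By (G2), $b$ is the disjoint union of a set $b_E\in\mathcal B(E)$, the sets $b_T$ for $T\in\Gamma$, and sets $b_I\in\mathcal B(I)$. By (G3), labelling the finite patches of $b$ is the same as labelling the finite patches of each of these sets. The infinite patches of $b_E$ and $b_T$ have label $l$. The infinite patch of $b_I$ has the label that $I$ receives from $b_T$.

A connected subset of $\Lambda$ that meets no member of $\Gamma$ lies in $E$ or in a single hole. Since $w,\eta\ge0$, it follows that

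$$U_\Lambda\ge U_E+\sum_IU_I-K\|\Gamma\| .$$

Given $T$, there are at most $2^{d|T|}$ choices of $b_T$. Each has at most $|T|$ finite patches, and $e^{-\gamma|b_T|}\le e^{-5\tau|T|}$ by (G1). Integrating over the holes first gives the stated bound.

PROOF OF LEMMA 2. Fix $l$ and $w$, drop them from the notation, and set $g=\limsup_n\rho(Q_n)/n^d$. We first prove that, for every nonempty finite $\Lambda$,

$$\rho(\Lambda)\ge g|\Lambda|-C'|\partial\Lambda|,\tag{3.9}$$

where $C'$ is $J$ times a function of $d$.

Take growing cubes $Q$ and admissible laws $\pi$ on them with $-E_\pi H_Q-D(\pi)=(g+o(1))|Q|$. As $H_Q=O(|Q|)$, also $D(\pi)=O(|Q|)$. Let $Y=\{y:\Lambda+y\subset Q\}$, so that $|Y|/|Q|\to1$. Write $\Lambda_y=\Lambda+y$, and let $\pi_y$ be the marginal of $\pi$ on $\Lambda_y$.

Given a sample from $\pi$, form a configuration in $\Lambda_y$ as follows. Keep all marks and pixel values, keep the broken bonds in those external hulls that lie in $\Lambda_y^\circ$, and mend every other bond. The result belongs to $\mathcal B(\Lambda_y)$. Call its law $\pi'_y$.

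Let $F_y$ be the part of $\Lambda_y$ covered by the external hulls that were not kept. Each of these hulls that meets $\Lambda_y$ also meets $\partial\Lambda_y$, as does each component of $F_y$. A given hull $\bar T$ meets $\partial\Lambda_y$ for at most $|\bar T|\,|\partial\Lambda|$ values of $y$. Therefore

$$\sum_{y\in Y}E_\pi|F_y|\le|\partial\Lambda|\,E_\pi G\le|\partial\Lambda|\,|Q|.\tag{3.10}$$

Shift each $\pi'_y$ back to $\Lambda$, and let $\pi'$ be the average over $y\in Y$. A given hull is kept for at most $|\Lambda^\circ|\le|\Lambda|-1$ values of $y$. So

$$E_{\pi'}G\le\varepsilon(|\Lambda|-1)|Q|/|Y|\le\varepsilon|\Lambda|$$

for large $Q$, and $\pi'$ is admissible. We now estimate its energy and its entropy.

Write $H_Q=\sum_su_s$, where $u_s=h_s+\sum_{A:\,s\in A\subset Q}V_A/|A|$. These terms are bounded uniformly in $Q$. The sum $\sum_{s\in\Lambda_y}u_s$ differs from $\sum_{s\in\Lambda_y}h_s+\sum_{A\subset\Lambda_y}V_A$ by at most $K|\partial\Lambda|$. By (G3), mending leaves the labels and the terms $h_s$ unchanged off $F_y$. On $F_y$ it raises each $h_s$ by at most $W+\log q$. It changes the terms $V_A$ by at most $2K|F_y|$ in total. Averaging over $y$ and using (3.10), we get

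$$E_{\pi'}H_\Lambda\le\frac{|\Lambda|}{|Q|}E_\pi H_Q+(3K+W+\log q)|\partial\Lambda|+o(1).\tag{3.11}$$

Let $\Delta_y$ be the random set of bits changed by the mending, and let $\operatorname{Ent}$ denote Shannon entropy. Conditioning on $\Delta_y$ raises the relative entropy of $\pi_y$, on average, by a mutual information, which is at most $\operatorname{Ent}(\Delta_y)$. Flipping a fixed set of bits preserves the reference law. Since $D$ is convex,

$$D(\pi'_y)\le D(\pi_y)+\operatorname{Ent}(\Delta_y).$$

Given $F_y=F$, there are at most $2^{d|F|}$ possibilities for $\Delta_y$. Put $c_1=\log(2^{d+1}c_0)$. Every component of $F$ meets $\partial\Lambda_y$, so the sum of $e^{-c_1|F|}$ over all possible pairs $(F,\Delta)$ is at most

$$\Big(1+\sum_{j\ge1}(c_02^de^{-c_1})^j\Big)^{|\partial\Lambda|}=2^{|\partial\Lambda|}.$$

Hence $\operatorname{Ent}(\Delta_y)\le\operatorname{Ent}(F_y,\Delta_y)\le c_1E_\pi|F_y|+|\partial\Lambda|$.

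Next we use Shearer's inequality for relative entropy [16]. It states that if the reference law is a product, and each site lies in at most $k$ of the sets $\Lambda_y$, then $\sum_yD(\pi_y)\le kD(\pi)$. Here $k=|\Lambda|$. By convexity and (3.10),

$$D(\pi')\le\frac{|\Lambda|}{|Q|}D(\pi)+(c_1+1)|\partial\Lambda|+o(1).\tag{3.12}$$

Adding (3.11) and (3.12), and letting $Q$ grow, proves (3.9).

For the upper bound, place $N$ disjoint translates of $\Lambda$ in a large cube $Q$, with $N/|Q|$ bounded away from zero. The rest $R$ of the cube satisfies $|\partial R|\le|\partial Q|+3^dN|\partial\Lambda|$. Lemma 1(a), together with (3.9) for $R$, gives

$$g|Q|+o(|Q|)\ge\rho(Q)\ge N\rho(\Lambda)-NK|\partial\Lambda|+g|R|-C'|\partial R| .$$

Dividing by $N$ and letting $Q$ grow, we obtain $\rho(\Lambda)\le g|\Lambda|+(K+3^dC')|\partial\Lambda|$.

PROOF OF LEMMA 3. By Lemma 2, $g_l=\lim_n\rho_l(Q_n)/n^d$. Taking $b=\emptyset$, reference marks, and the Gibbs law of texture $l$ for the pixels gives $\varphi_l\ge P(l)$.

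Conversely, under an admissible law on $Q_n$ the expected number of sites in finite patches is at most $\varepsilon n^d$. Therefore

$$E_\pi H^l_{Q_n}\ge\gamma E_\pi|b|+E_\pi\sum_{A\subset Q_n}V_A(x,l)+\big[\bar w(l)-d\log2-\varepsilon(2K+W+\log q)\big]n^d .$$

Also, $D(\pi)$ is at least $dn^d\log2-\operatorname{Ent}(b)$ plus the relative entropy of the pixel marginal. Finally, $\operatorname{Ent}(b)-\gamma E_\pi|b|\le dn^d\log(1+e^{-\gamma})$. Together these give

$$\varphi_l\le P(l)+\varepsilon(2K+W+\log q)+de^{-\gamma}\le P(l)+e^{-\tau/2}.$$

The class of admissible laws depends on neither $l$ nor $w$. The function $H^l_\Lambda-\bar w(l)|\Lambda|$ involves $w$ only through the terms $w(\sigma_s)-\bar w(l)$ at sites in finite patches. This gives the Lipschitz bound. By (2.1) and dominated convergence, $H^l_\Lambda/|\Lambda|$ is continuous in $l$, uniformly in $\Lambda$ and in the configuration. This gives the continuity of $\varphi_l$.

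PROOF OF LEMMA 4. This lemma and the next use a counting inequality.

PROPOSITION 1. *Let $j\ge1$. Let $\Gamma$ range over all families, including the empty one, of connected sets of size at least $j$ with disjoint hulls in $\Lambda$. Then*

$$\sum_\Gamma e^{-\alpha_j|E(\Gamma)|-2\tau\|\Gamma\|}\le1 .$$

PROOF. Use induction on $|\Lambda|$, the empty case being trivial. The first site $s$ of $\Lambda$ either lies in $E(\Gamma)$ or is the first site of some hull $\bar T$, in which case $s\in T$. Remove $s$ or $\bar T$ accordingly, and apply the induction hypothesis. The sum is then at most

$$e^{-\alpha_j}+\sum_{i\ge j}c_0^ie^{-2\tau i}\le(1-\alpha_j/2)+\alpha_j/2=1 .$$

We now prove Lemma 4 by induction on $|\Lambda|$, for all labels at once. For $b\in\mathcal B(\Lambda)$ and $j\ge0$, let $\Gamma_j$ be the family of external contours of size greater than $j$, and let $E_j=E(\Gamma_j)$. Let $G_j$ be the contribution to $G(b)$ of the remaining external contours. Consider the conditions

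$$G_j\le\varepsilon\,\frac{j}{j+1}\,|E_j|,\qquad j\ge0.\tag{3.13}$$

If they all hold, then $G\le\varepsilon|\Lambda|$. By (3.2), Lemma 2 and (3.3), such configurations contribute at most $e^{p|\Lambda|+C_0|\partial\Lambda|}$ to the integral.

Otherwise, let $j\ge1$ be the first index at which (3.13) fails. Put $\Gamma=\Gamma_{j-1}$ and $E=E_{j-1}$. Then

$$G(b_E)=G_{j-1}\le\varepsilon|E|,\qquad G_j-G_{j-1}>\frac{\varepsilon|E|}{j(j+1)},$$

the second inequality holding because $E\subset E_j$. Each contour of size $j$ contributes at most $j^{2d}$ to $G$. So $\Gamma$ is nonempty, and

$$\|\Gamma\|\ge j,\qquad\|\Gamma\|\ge\frac{\varepsilon|E|}{2j^{2d+1}}\ge\alpha_j|E|.\tag{3.14}$$

Fix $j$ and $\Gamma$. Since $O\subset E$, we may apply Lemma 1(b) with $f_I=1$ and $f_E=e^{\hat a_l|E|}1\{G\le\varepsilon|E|\}$. By (3.2), Lemma 2 and (3.3), the integral over $E$ is at most $e^{p|E|+C_0|\partial E|}$. The holes are smaller than $\Lambda$, so the induction hypothesis applies to them. The set $\partial E$ lies in the union of $\partial\Lambda$ and the rings. By (3.4), the pair $(j,\Gamma)$ contributes at most

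$$e^{p|\Lambda|+C_0|\partial\Lambda|}\,e^{-4\tau\|\Gamma\|}.$$

By (3.14), $e^{-4\tau\|\Gamma\|}\le e^{-\tau j}e^{-\alpha_j|E|-2\tau\|\Gamma\|}$. Proposition 1 bounds the sum of these factors over $j$ and $\Gamma$ by $\sum_{j\ge1}e^{-\tau j}\le1$. This completes the induction.

PROOF OF LEMMA 5. Again use induction on $|\Lambda|$. Let $\Gamma$ be the family of all large external contours. Every contour in $E=E(\Gamma)$ is small, so the $r$-exposed sites of $E$ are exactly those of $O$. Thus $\Psi_r$ is the sum of $\|\Gamma\|$, of $\hat a_l|O|$, and of the values of $\Psi_r$ in the holes.

Apply Lemma 1(b), using Lemma 4 on $E$ and the induction hypothesis in the holes. By (3.4),

$$\int e^{\Psi_r}d\mu^l_\Lambda\le2e^{(p+\alpha_r)|\Lambda|+C_0|\partial\Lambda|}\sum_\Gamma e^{-\alpha_r|E(\Gamma)|-(4\tau-1)\|\Gamma\|}.$$

A large contour has more than $r$ sites, so the sum is at most 1 by Proposition 1. This finishes the proof of Theorem 1. ∎

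**4. Bias correction.**

*Finite repertoires.* We return to the model (2.3), with $M$ labels and finitely many grey levels. A Gibbs state will mean an infinite-volume Gibbs state for that energy. The next theorem shows that removing the bias from the label probabilities, as proposed in [9], leads to $w^*$.

THEOREM 2 (CONSISTENCY OF BIAS CORRECTION). *Consider* (2.3) *with $\Omega$ finite, and assume* (2.1) *and* (3.1) *with $q=M$.*

(a) *Every stationary ergodic Gibbs state $\nu$ has a label $l\in S(w)$ with $\nu(\sigma_0\ne l)\le e^{-c\beta}$. Every $l\in S(w)$ arises in this way.*

(b) *Let $\Pi_n$ be proportional to $e^{-B_n}\mu_n$, with $\sup|B_n|=O(n^{d-1})$ and with bias $w_n\in\mathcal W$. If each label has expected frequency $1/M$ under $\Pi_n$, then $\|w_n-w^*\|=O(1/n)$.*

(c) *Let $\sigma^0$ be any labelling of $Q_n$, and let $N$ be the number of bonds across which it changes. In the normalized free picture with bias $w^*$, the labels differ from $\sigma^0$ at no more than $e^{-c\beta}n^d$ sites with probability at least $\exp\{-C_1\beta(N+n^{d-1})\}$, where $C_1=C_1(d)$.*

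(d) *If $l\notin S(w)$, there is $\delta>0$ such that, for all large $n$, the label $l$ covers more than $e^{-c\beta}n^d$ sites of the normalized free picture with probability at most $e^{-\delta n^d}$.*

REMARKS. (1) By (c) and (d), $w^*$ is the only bias for which the prior cost of approximating every scene is controlled by the length of its boundaries. Under any other bias, some texture has a cost of the order of the volume.

(2) In the notation of [9], the data and bias terms in the log odds of texture $k$ against texture $j$ are $Z(x,j,s)-Z(x,k,s)+w(j)-w(k)$. Suppose $x$ comes from a stationary Gibbs state of texture $k$, and $w=w^*$. By the variational principle and Theorem 1(c), the mean of this expression is within $e^{-c\beta}$ of the specific relative entropy of that state with respect to texture $j$. So, for textures separated by more than $e^{-c\beta}$, the bias $w^*$ also puts the means of the two histograms of [9] on opposite sides of zero.

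PROOF OF THEOREM 2. (a) The marginal on $Q_n$ of a stationary Gibbs state $\nu$ has density $\exp O(n^{d-1})$ with respect to (2.3). So its label process is that of a large-picture limit. By (3.7), $\nu(\sigma_0=\sigma_s)\ge1-2e^{-\tau}$ for every $s$. If $\nu$ is ergodic, averaging over $s$ gives $\sum_k\nu(\sigma_0=k)^2\ge1-2e^{-\tau}$. Hence some label has probability at least $1-2e^{-\tau}$. It lies in $S(w)$, because the labels outside $S(w)$ have total probability at most $e^{-\tau}$.

Conversely, let $l\in S(w)$. Any limit of the translation-averaged laws of $(x,\sigma)$ in the pictures framed by $l$ is a stationary Gibbs state. By (3.8) it gives $l$ probability at least $1-e^{-\tau}$. Its ergodic components are Gibbs states [10, Chapter 14], and some component satisfies the same bound.

(b) For a finite repertoire the error term in (3.5) is $O(n^{d-1})$, uniformly in $r$ and $w$. To see this, bound the mass of $\mu_n$ below using a single label in $S(w)$, and give the added frame a label at which $w=0$.

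A site that is not $r$-exposed lies within distance $j$ of a contour of diameter at least $j$, for some $1\le j\le r$. Therefore

$$\#\{\text{sites that are not }r\text{-exposed}\}\le\sum_{j=1}^r(2j+1)^d\,\Psi_j.\tag{4.1}$$

Take $r=\lceil\log n\rceil$, so that $\alpha_r\le1/n$. By (3.5) and (4.1), the expected fraction of sites that are not $r$-exposed is at most $e^{-\tau}+O(r^{d+1}/n)$. This is less than $1/(2M)$ for large $n$. So, for each $l$, the expected number of $r$-exposed sites with label $l$ is at least $n^d/(2M)$. Then (3.5) gives $\hat a_l=O(1/n)$ at the bias $w_n$, for every $l$. Finally, $\|w_n-w^*\|\le3\|a(w_n)\|$.

(c) Let $\Lambda_l=\{s:\sigma^0_s=l\}$. Then $\sum_l|\partial\Lambda_l|\le2dn^{d-1}+3^dN$. At $w^*$, (3.2) and Lemma 2 give $Z^l(\Lambda_l)\ge e^{p|\Lambda_l|-C_0|\partial\Lambda_l|}$ for every $l$. By (3.8) and Markov's inequality, at least half of this mass lies on configurations with at most $2e^{-\tau}|\Lambda_l|$ labels other than $l$.

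Put such configurations side by side and break the $N$ bonds between different regions. The resulting free configurations lie in the required event. Their total weight is at least

$$\exp\Big\{pn^d-\gamma N-(C_0+K+1)\sum_l|\partial\Lambda_l|\Big\}.$$

Adding a frame with a label at which $w^*=0$, and applying Lemma 4, bounds the mass of $\mu_n$ by $\exp\{pn^d+C_2\beta n^{d-1}\}$ with $C_2=C_2(d)$. Since $C_0+K+1\le\beta$, the claim follows.

(d) Fix $r$ with $2\alpha_r\le e^{-\tau}\hat a_l$. By (3.5) and Markov's inequality, $\Psi_j\le2\alpha_jn^d$ for all $j\le r$, except with probability at most $e^{-\delta n^d}$. On that event, (4.1) shows that at most $2e^{-\tau}n^d$ sites fail to be $r$-exposed. At most $e^{-\tau}n^d$ of the exposed sites have label $l$. Since $3e^{-\tau}\le e^{-c\beta}$, we are done. ∎

*Sharpness.* Slowly decaying perturbations are known to destroy coexistence, as shown by van Enter [8] and by Biskup, Chayes and Kivelson [2]. A reversal argument of the same kind shows that our condition on the potentials is of the right order.

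PROPOSITION 2. *Take $L=\{-1,1\}$, no pixels, any $\beta>0$ and any integer $R\ge1$. In* (2.3), *use the pair potential $(2\beta/R)\sigma_s\sigma_{s+Rv}$, where $v$ is the first coordinate vector. Then* (2.1) *holds with $K=4\beta$. For no bias are there stationary Gibbs states $\nu_+$ and $\nu_-$ with $\nu_\pm(\sigma_0=\pm1)\ge7/8$.*

PROOF. Attach each pair term to the segment joining its two sites. The sum in (2.1) is then $2\beta(R+1)/R\le4\beta$.

Suppose that $\nu_\pm$ exist. Stationary Gibbs states maximize specific entropy minus specific energy [10, Chapter 15]. Comparing each of $\nu_\pm$ with its global reversal forces $w(1)=w(-1)$.

Now reverse the labels of $\nu_+$ in alternate slabs of width $R$ perpendicular to $v$, with a uniformly random offset. The result is stationary and has the same specific entropy. The bonding energy rises by at most $\beta/R$ per site. Every long-range term changes sign, and $E_{\nu_+}\sigma_0\sigma_{Rv}\ge1/2$, so the long-range energy falls by at least $2\beta/R$ per site. This contradicts maximality. ∎

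Thus the bonding in (3.1) must grow at least linearly in $K$. Moreover, suppose the weight $1+\operatorname{diam}A$ in (2.2) is replaced by $\psi(\operatorname{diam}A)$, where $\liminf_R\psi(R)/R=0$. The potential of Proposition 2 then has size $4\beta\psi(R)/R$, which can be made arbitrarily small. So for no such weight does Theorem 1 hold, however strong the bonding.
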